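# SHARP DISTORTION LAWS FOR UNIFORM SPANNING TREES ON SPARSE AND DENSE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree cover networks rest on the premise that random spanning trees preserve graph distances better than node sequences do. Their theory uses the uniform spanning tree (UST), but its hitting-time estimate never certifies a distortion below the trivial value $n-1$. We determine the worst-case expected distortion of the UST up to constant factors. On simple graphs with $n$ nodes and at most $m$ edges it is $\Theta(\min\{(nm)^{1/3},n^{4/5}\})$, and on graphs of maximum degree five it is $\Theta(n^{2/3})$. The main tool is a cube-root law, valid on every graph, that bounds the length of loop-erased random walk in terms of commute time. We also compare trees and sequences on the same graph. If a graph of arboricity $\Upsilon$ has an ordering of distortion $D$, its UST has distortion $O(\sqrt\Upsilon D^{4/3})$, whatever its size. This bound is tight in both parameters. Trees are therefore polynomially better in the worst case, although sequences are polynomially better on some graphs of bounded degree.

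## 1 INTRODUCTION

A graph encoder that reads a sequence or a tree sees the distances of that sequence or tree. Ito, Koutra and Wiens (2026) made this the basis of Canonical Tree Cover Neural Networks (CTNNs). They bound the distortion of sequences from below by bandwidth, and distances in the uniform spanning tree from above by hitting times. From these bounds and from examples, they argue that trees are preferable on sparse graphs. They suggest that the square root of the hitting time is the relevant scale, and leave dense graphs open.

This leaves two basic questions unanswered. How large can the distortion of a UST be? Can it be much larger than that of a sequence on the same graph? The standard examples give little guidance. The UST has distortion $1$ on trees, less than $2$ on cycles, and $\Theta(\sqrt n)$ on cliques. One might guess that cliques are the worst case. In fact, some graphs of maximum degree five are polynomially worse.

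We answer both questions. Our approach reveals a tree path one node at a time and follows the effective resistance between the revealed part and its destination. A likely step uses up resistance, and only a limited amount is available. Chains of expanders show that the resulting estimates lose only constant factors. Our contributions are the following:

- **A Cube-Root Law.** On every graph, $\mathbb E\,d_T(u,v)\le 1+(n\,\kappa(u,v))^{1/3}$, where $\kappa$ is the commute time (Theorem 4.2).
- **The Worst Case at Every Density.** The largest UST distortion is $\Theta(\min\{(nm)^{1/3},n^{4/5}\})$ (Theorem 5.1).
- **Trees Versus Sequences.** Among graphs with arboricity at most $\Upsilon$ and sequence distortion at most $D$, the largest UST distortion is $\Theta(\sqrt\Upsilon D^{4/3})$ (Theorem 5.2).
- **Trees Versus Bandwidth.** Bandwidth $\varphi$ alone gives distortion $O(\Upsilon\varphi^{4/3}\log n)$, which is tight up to the logarithm (Theorem 5.3).

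## 2 BACKGROUND AND PRELIMINARIES

We fix the two notions of distortion, review what is known about distances in random trees, and collect the electrical facts that we need.

### 2.1 NOTATION ON GRAPHS, ORDERINGS AND TREES

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes and $m$ edges. Its arboricity is $\Upsilon$, so every $U\subseteq V$ spans at most $\Upsilon|U|$ edges. All implied constants are absolute. For a uniform spanning tree $T$, put

$$D_{\rm UST}(G)=\max_{u\ne v}\frac{\mathbb E\,d_T(u,v)}{d_G(u,v)}=\max_{uv\in E}\mathbb E\,d_T(u,v).$$

The second equality follows from the triangle inequality. This is the quantity in Theorem 5.2 of Ito et al. Their general definition also permits a global rescaling. The two versions agree on any graph with a leaf, and attaching a leaf to our examples affects only constants, so our results hold for both.

An *ordering* is a bijection $\sigma:V\to\{1,\dots,n\}$. Its *stretch* and *contraction* are

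$$b=\max_{xy\in E}|\sigma(x)-\sigma(y)|,\qquad c=\max_{|\sigma(x)-\sigma(y)|=1}d_G(x,y),$$

and its distortion is $bc$. The minimum of $bc$ over orderings is $D_{\rm seq}(G)$. The minimum of $b$ is the bandwidth $\varphi(G)$. The worst-case value of $D_{\rm seq}$ is $\Theta(n)$, attained already by cycles (Sekanina, 1960; Rabinovich and Raz, 1998).

### 2.2 DISTANCES IN RANDOM SPANNING TREES

The UST path between two nodes is a loop-erased random walk (Pemantle, 1991; Wilson, 1996). Its length has mostly been studied under geometric assumptions. Distances have order $\sqrt n$ on high-dimensional graphs (Peres and Revelle, 2004; Michaeli et al., 2021), and so does the diameter when the minimum degree is linear (Alon et al., 2022). On transitive graphs the mean distance is at least $\sqrt n-1$ (Cai, 2026). Nachmias and Peres (2022) observe that chains of cliques of degree $d$ give diameter of order $n/\sqrt d$. For arbitrary graphs, Fiagbe et al. (2026) express the mean length as a sum of determinants over all paths.

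The closest predecessor of our method is due to Lawler (1988; 1991, Chapter 7). He bounded the growth exponent by $4/3$ on $\mathbb Z^2$ and by $5/3$ on $\mathbb Z^3$, using the third moment of an escape probability. We borrow the idea of passing through a third moment. In place of lattice estimates we use a resistance inequality that holds on every graph.

Distributions designed for low stretch achieve logarithmic or nearly logarithmic distortion (Abraham and Neiman, 2012; Hajiaghayi, 2026), and distortion $O(b^2)$ when an ordering of stretch $b$ is supplied (Borradaile et al., 2020). Our subject is the uniform distribution, which is isomorphism-invariant and needs no labeler, layout or optimization.

### 2.3 ELECTRICAL NETWORKS

The following facts are in Lyons and Peres (2016, Chapters 2 and 4). Let $L$ be the Laplacian, and write $\mathcal E(f,g)=\sum_{xy\in E}(f(x)-f(y))(g(x)-g(y))$ and $\mathcal E(f)=\mathcal E(f,f)$. Commute time and effective resistance are related by $\kappa(u,v)=2mR(u,v)$. For an edge $uv$ we have $R(u,v)\le1$.

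Fix a destination $v$. For a nonempty set $A\not\ni v$, let $g_A$ be the voltage of the unit current from $v$ to $A$. Thus $g_A=0$ on $A$, and $Lg_A=\mathbf 1_v$ off $A$. Put $R(A)=g_A(v)=\mathcal E(g_A)$, so that $0\le g_A\le R(A)$. Every $f$ that vanishes on $A$ satisfies

$$\mathcal E(g_A,f)=f(v),\qquad R(A)\ge 2f(v)-\mathcal E(f). \tag{1}$$

Expanding edge by edge and using (1) gives, for every function $\psi$,

$$\mathcal E(\psi g_A)=\psi(v)^2R(A)+\sum_{xy\in E}g_A(x)g_A(y)(\psi(x)-\psi(y))^2. \tag{2}$$

We also use *Kirchhoff's theorem*, which holds for multigraphs. The unit current along a directed edge equals the probability that the UST path from source to sink traverses it, minus the probability that the path traverses it backwards.

## 3 LIMITATIONS OF EXISTING DISTORTION GUARANTEES

The estimate of Ito et al. is $\mathbb E\,d_T(u,v)\le\kappa(u,v)/2$. Foster's identity $\sum_{uv\in E}R(u,v)=n-1$ shows that every graph has an edge with $\kappa(u,v)/2\ge n-1$. Hence this estimate never gives a nontrivial bound on $D_{\rm UST}$.

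A separate issue is that the CTNN algorithm does not sample USTs. With the degree labeler, it starts from a minimum spanning tree for the weights $-(\deg x+\deg y)$, and then reweights to obtain up to $K$ trees. Guarantees for the UST need not transfer to this cover.

**Proposition 3.1** (Reweighted covers can have large distortion). *For every $k\ge4$ there is a graph on $3k$ nodes with maximum degree three, $D_{\rm seq}\le9$ and $D_{\rm UST}=O(1)$ on which the following holds. For every penalty and tie-breaking rule, the average metric of the degree-labeled CTNN cover has expected distortion at least $(k-3)/(2K)$.*

Proofs are collected in Appendix A. **The upper bounds below concern covers whose trees are sampled uniformly.**

## 4 A CUBE-ROOT LAW FOR TREE DISTANCES

Fix $u\ne v$, and let $\gamma=(\gamma_0=u,\dots,\gamma_\ell=v)$ be their path in $T$. For $t<\ell$ put $R_t=R(\{\gamma_0,\dots,\gamma_t\})$. These resistances decrease from $R_0=R(u,v)$. For $U\subseteq V$ define

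$$N(U)=\sum_{t=1}^{\ell-1}\mathbf 1\{\gamma_t\in U\},\qquad \rho(U)=\sum_{t=1}^{\ell-1}\mathbf 1\{\gamma_t\in U\}(R_{t-1}-R_t),\qquad S(U)=\sum_{z\in U}\sqrt{\deg z}.$$

Thus $N(U)$ counts the interior nodes of the path in $U$, and $\rho(U)$ is the resistance that the path spends there.

**Lemma 4.1** (Length is paid for in resistance). *For every $U\subseteq V$,*

$$\mathbb E\,N(U)\le(\mathbb E\,\rho(U))^{1/3}\,S(U)^{2/3}.$$

We always have $\rho(V)\le R(u,v)$, and Cauchy–Schwarz gives $S(V)^2\le2nm$. Taking $U=V$ therefore proves the following.

**Theorem 4.2** (Cube-root law). *For all distinct nodes $u,v$ of every connected graph,*

$$\mathbb E\,d_T(u,v)\le1+R(u,v)^{1/3}\Big(\sum_z\sqrt{\deg z}\Big)^{2/3}\le1+\big(n\,\kappa(u,v)\big)^{1/3}.$$

On an $r\times r$ grid this gives $O(r^{4/3}\log^{1/3}r)$, which recovers Lawler's planar exponent. When degrees are large, a counting argument gives a stronger estimate.

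**Lemma 4.3** (Tree paths meet few nodes of high degree). *For every real $d\ge1$,*

$$\mathbb E\,N(\{z:\deg z\ge d\})\le21\,n/\sqrt d.$$

## 5 SHARP DISTORTION BOUNDS FOR UNIFORM SPANNING TREES

We first maximize distortion over graphs of a given size, and then over graphs that admit a good sequence.

### 5.1 WORST-CASE DISTORTION AT EVERY DENSITY

**Theorem 5.1** (Worst-case UST distortion). *Every connected simple graph satisfies*

$$D_{\rm UST}(G)\le1+\min\{(2nm)^{1/3},\ 22\,n^{4/5}\}.$$

*Conversely, for all $m\ge n\ge2$, some connected simple graph with at most $n$ nodes and at most $m$ edges has*

$$D_{\rm UST}(G)=\Omega\big(\min\{(nm)^{1/3},\ n^{4/5}\}\big).$$

*The lower bound $\Omega(n^{2/3})$ is attained with maximum degree five.*

The worst case grows with density until $m$ reaches $n^{7/5}$, and then saturates. It is always polynomially smaller than the linear worst case of sequences. In the degree-five examples, an edge of commute time $O(n)$ has expected tree distance $\Omega(n^{2/3})$. The square root of the hitting time therefore does not bound tree distances, even on sparse graphs.

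### 5.2 TREES VERSUS SEQUENCES ON THE SAME GRAPH

Stars show that $D_{\rm seq}$ cannot be bounded in terms of $D_{\rm UST}$. In the other direction there is a bound that does not involve $n$.

**Theorem 5.2** (Sharp comparison with sequences). *If $G$ has an ordering with stretch $b$ and contraction $c$, then $D_{\rm UST}(G)=O(\sqrt\Upsilon\,c\,b^{4/3})$. Consequently,*

$$D_{\rm UST}=O\big(\sqrt\Upsilon\,D_{\rm seq}^{4/3}\big)\qquad\text{and}\qquad D_{\rm UST}=O\big(D_{\rm seq}^{11/6}\big).$$

*Both bounds are tight: for all $6\le\Delta\le D$ there is a graph with maximum degree and arboricity at most $\Delta$, with $D_{\rm seq}\le D$, and with $D_{\rm UST}=\Omega(\sqrt\Delta\,D^{4/3})$.*

Bandwidth-reducing orderings control only stretch. The next result covers them, and also covers distributions over many orderings.

**Theorem 5.3** (Comparison with bandwidth). *Suppose that a random ordering $\sigma$ satisfies $\mathbb E|\sigma(x)-\sigma(y)|\le b$ on every edge. Then*

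$$D_{\rm UST}(G)=O(\Upsilon\,b^{4/3}\log n).$$

*In particular, one may take $b=\varphi(G)$. For all powers of two $d,s$ with $1\le d\le s/4$, some graph has $\Upsilon\le5d$, $\varphi\le4s$, $n\le s^3$ and $D_{\rm UST}=\Omega(d\,s^{4/3})$. There are also arbitrarily large graphs with $\varphi\le7$ and $D_{\rm UST}=\Omega(\log n/\log\log n)$.*

The last assertion shows that control of stretch alone cannot give a bound independent of $n$.

## 6 EXTREMAL GRAPHS

One family supplies all the polynomial lower bounds. There is an absolute $\alpha\in(0,1]$ such that, for every even $N\ge4$, some simple cubic graph on $N$ nodes has Laplacian spectral gap at least $\alpha$. For large $N$ this follows from Friedman (2008). For the remaining sizes any connected cubic graph suffices.

**Definition 6.1** (Expander chain). Let $h,d,s$ be powers of two with $1\le h\le d\le s/4$, and let $k\ge3$. Take such a cubic graph on $s/d$ nodes. Replace each node by $d$ copies and each edge by $K_{d,d}$. The result is a $3d$-regular graph $X$ with gap at least $\alpha d$, whose nodes we identify with $\mathbb Z_s$.

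The *chain* $Q$ has node set $\{1,\dots,k\}\times\mathbb Z_s$. Each layer $\{i\}\times\mathbb Z_s$ carries a copy of $X$, and $(i,a)$ is joined to $(i+1,a+j)$ for $i<k$ and $0\le j<h$. Its *ends* are $u=(1,0)$ and $v=(k,0)$.

**Lemma 6.2** (Tree paths cross chains slowly). *All effective resistances in $Q$ are at most $k/(sh)+2/(\alpha d)$. Put $\varepsilon=\alpha/200$ and $\theta=(d^2/(h^2s))^{1/3}$. If $\theta\le1$, then the UST of $Q$ satisfies*

$$\mathbb P\big(d_T(u,v)+1\le\varepsilon k\,(sd/h)^{1/3}\big)\le ks\,e^{-k\theta/2}.$$

When the resistance between the ends is bounded, an added edge $uv$ is absent from the tree with constant probability. Its endpoints must then be connected through the whole chain. Table 1 lists the choices of parameters.

Table 1: Orders of magnitude in the extremal constructions. Every graph includes the edge $uv$.

| Extremal for | $d$ | $h$ | $k$ | Further step | $D_{\rm UST}$ |
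|---|---|---|---|---|---|
| Bounded degree | $1$ | $1$ | $s$ | none | $s^{4/3}=n^{2/3}$ |
| All simple graphs | $s$ | $\sqrt s$ | $s^{3/2}$ | none | $s^2=n^{4/5}$ |
| $D_{\rm seq}=O(s)$ | $d$ | $d$ | $s\sqrt d$ | fold, join opposite layers by paths | $\sqrt d\,s^{4/3}$ |
| $\varphi=O(s)$ | $d$ | $d$ | $sd$ | fold | $d\,s^{4/3}$ |

## 7 CONCLUSION

We have determined, up to constants, the worst-case expected distortion of uniform spanning trees in terms of graph size, and in terms of sequence distortion and arboricity. The results confirm the worst-case advantage of trees and extend it to dense graphs. They also show that sparsity does not guarantee an advantage on each individual graph, and they identify exactly the exponent by which trees can lose.

Theorem 5.3 leaves a logarithmic gap. Our extremal graphs contain expanders, and we have not determined the exponents for planar graphs. The results concern distances only, and their effect on predictive accuracy remains an empirical question.

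## A MATHEMATICAL PROOFS

We identify a path with its node set when writing $g_\eta$ or $R(\eta)$. The number of spanning trees of $G$ is $\operatorname{st}(G)$.

### A.1 LIMITATIONS OF REWEIGHTED COVERS

*Proof of Proposition 3.1.* Take two paths $x_1\dots x_k$ and $y_1\dots y_k$, and join $x_i$ to $y_i$ through a new node $z_i$. The ordering $x_1,z_1,y_1,x_2,\dots$ has stretch and contraction $3$. Theorem 5.2 gives $D_{\rm UST}=O(1)$.

The edges of $x_2\dots x_{k-1}$ and $y_2\dots y_{k-1}$ have initial weight $-6$, and all other edges are heavier. The first tree $T^{(0)}$ therefore contains both subpaths, and joins them by a unique connecting path. It follows that

$$d_{T^{(0)}}(x_2,y_2)+d_{T^{(0)}}(x_{k-1},y_{k-1})\ge2(k-3).$$

One of these two distances has expectation at least $k-3$. Its graph distance is $2$, and $T^{(0)}$ has weight at least $1/K$ in the average. $\square$

### A.2 THE CUBE-ROOT LAW

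*Proof of Lemma 4.1.* For a simple path $\eta$ from $u$ to $z$ that avoids $v$, let

$$I(\eta)=\sum_{y\sim z}g_\eta(y)=-(Lg_\eta)(z)$$

be the current that enters its last node. Put $I_t=I(\gamma_0,\dots,\gamma_t)$ for $t<\ell$.

**Step 1: small currents are rare.** Conditional on $\eta\subseteq T$, contracting $\eta$ turns $T$ into a UST of the multigraph $G/\eta$. The path $\gamma$ begins with $\eta$ exactly when the tree path from $v$ to $\eta$ arrives at $z$. That path never leaves the contracted node, so Kirchhoff's theorem gives

$$\mathbb P(\gamma\text{ begins with }\eta)=\mathbb P(\eta\subseteq T)\,I(\eta).$$

In particular, $I_t>0$ almost surely. A tree contains only one path from $u$ to $z$. Hence, for every $z$,

$$\mathbb E\sum_{t=1}^{\ell-1}\frac{\mathbf 1\{\gamma_t=z\}}{I_t}\le\sum_{\eta:u\to z}\mathbb P(\eta\subseteq T)=1. \tag{3}$$

**Step 2: large currents use up resistance.** Fix $1\le t<\ell$, and write $z=\gamma_t$ and $g=g_{\{\gamma_0,\dots,\gamma_t\}}$. For real $a$, the function $f=g+a\mathbf 1_z$ vanishes on $\gamma_0,\dots,\gamma_{t-1}$. It satisfies $f(v)=R_t$ and $\mathcal E(f)=R_t-2aI_t+a^2\deg z$. Applying (1) with $a=I_t/\deg z$ gives

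$$R_{t-1}-R_t\ge I_t^2/\deg\gamma_t. \tag{4}$$

**Step 3: Hölder's inequality.** For each $t$,

$$1=\Big(\frac{I_t^2}{\deg\gamma_t}\Big)^{1/3}\Big(\frac{\sqrt{\deg\gamma_t}}{I_t}\Big)^{2/3}.$$

Sum over $1\le t<\ell$ with $\gamma_t\in U$, take expectations, and apply Hölder's inequality jointly to the sum and the expectation. We obtain

$$\mathbb E\,N(U)\le\Big(\mathbb E\sum_{\gamma_t\in U}\frac{I_t^2}{\deg\gamma_t}\Big)^{1/3}\Big(\mathbb E\sum_{\gamma_t\in U}\frac{\sqrt{\deg\gamma_t}}{I_t}\Big)^{2/3}.$$

The first bracket is at most $\mathbb E\rho(U)$ by (4). The second is at most $S(U)$ by (3). $\square$

The next proof counts spanning subgraphs with one cycle. The same objects underlie the description of erased loops by Dhar and Dhar (1997).

*Proof of Lemma 4.3.* First let $U=\{z:d\le\deg z<2d\}$. Root $T$ at a node $o$. Let $j_o(w)$ count the proper ancestors of $w$ that lie in $U$ and are adjacent to $w$ in $G$. We claim that

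$$\mathbb E\sum_w\binom{j_o(w)}2\le\sum_{z\in U}\deg z\le2dn. \tag{5}$$

Consider a tuple $(T,w,z,z')$ in which $z,z'$ are two such ancestors of $w$, with $z'$ above $z$. Then $wz'\notin T$. Let $z^+$ be the parent of $z$, and form the spanning tree $T'=T+wz'-zz^+$.

The triple $(T',z,z^+)$ determines the tuple. Indeed, $T'+zz^+=T+wz'$ has a unique cycle, and $z'$ is the node of this cycle nearest to $o$ in that subgraph. When the cycle is traversed in the direction from $z$ to $z^+$, the node after $z'$ is $w$. There are at most $\operatorname{st}(G)\sum_{z\in U}\deg z$ triples, which proves (5).

Since $(j-1)_+^2\le2\binom j2$, Cauchy–Schwarz and (5) give

$$\mathbb E\sum_wj_o(w)\le n+\sqrt{n\cdot4dn}\le3n\sqrt d.$$

If $z$ is interior to $\gamma$ and $w\sim z$, then $z$ is a proper ancestor of $w$ for at least one of the roots $u,v$. Thus $d\,N(U)\le\sum_w(j_u(w)+j_v(w))$, and $\mathbb E N(U)\le6n/\sqrt d$. Sum this bound over the degree classes starting at $d,2d,4d,\dots$, using $6/(1-2^{-1/2})<21$. $\square$

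### A.3 UPPER BOUNDS ON DISTORTION

In this subsection $uv$ is an edge, so $\rho(V)\le R(u,v)\le1$.

*Proof of the upper bound in Theorem 5.1.* Theorem 4.2 gives $1+(2nm)^{1/3}$. For the other bound, apply Lemma 4.1 to the nodes of degree less than $d$, and Lemma 4.3 to the rest:

$$\mathbb E\,d_T(u,v)\le1+(n\sqrt d)^{2/3}+21n/\sqrt d.$$

Take $d=n^{2/5}$. $\square$

For the remaining bounds we must show that little resistance is spent far from $uv$.

**Lemma A.1** (Resistance spent in a set). *Let $Z\subseteq V\setminus\{u,v\}$ be nonempty, and let $\eta$ be a nonempty initial segment of $\gamma$ that avoids $Z\cup\{v\}$. Then*

$$\rho(Z)\le R(\eta)-R(\eta\cup Z)\le\max_Z g_\eta.$$

*Proof.* Give a walk $(\omega_0,\dots,\omega_j)$ the weight $\prod_{i=0}^j(\deg\omega_i)^{-1}$. Expanding the inverse of the Laplacian restricted to $V\setminus A$ shows that $R(A)$ is the total weight of closed walks at $v$ that avoid $A$. So $R_{t-1}-R_t$ is the weight of those that visit $\gamma_t$ and avoid $\gamma_0,\dots,\gamma_{t-1}$. These families are disjoint for different $t$. When $\gamma_t\in Z$, their members visit $Z$ and avoid $\eta$. This proves the first inequality.

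The function $g_\eta-g_{\eta\cup Z}$ is harmonic off $\eta\cup Z$, vanishes on $\eta$, and equals $g_\eta$ on $Z$. The maximum principle, applied at $v$, proves the second. $\square$

Now fix an ordering $\sigma$ with stretch $b$ and contraction $c$. Call $p(z)=\sigma(z)-\sigma(v)$ the *position* of $z$, and put

$$D=bc,\qquad\lambda=3D\lceil2b\sqrt\Upsilon\rceil.$$

**Lemma A.2** (Voltage decay along an ordering). *Let $x\ge8D$ be an integer. Let $\eta$ be a path from $u$ that avoids $v$ and reaches a position at least $x-b$. Then every $z$ with $p(z)\ge x$ satisfies*

$$g_\eta(z)\le64\,D^2x^{-1}\,2^{-x/(6\lambda)}.$$

*Proof.* Write $g=g_\eta$ and $M(y)=\max\{g(z):p(z)\ge y\}$, with an empty maximum equal to $0$. Let $\mathcal E_J$ denote the energy on edges with both positions in $J$.

**Step 1: a lower bound on energy.** Let $y\ge b$ and $j\ge1$ be integers with $y'=y+3Dj\le x-b$. Put $M=M(y')$ and $f=\min(g,M)$. We claim that

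$$\mathcal E_{[y,y')}(g)\ge\mathcal E_{[y,y')}(f)\ge jM^2/D. \tag{6}$$

Truncation gives the first inequality. For the second, assume $M>0$. By the maximum principle, every component of $\{g\ge M\}$ contains $v$. So there is a path from $v$ to a position at least $y'$ on which $f=M$. The path $\eta$ runs from a position at most $b$ to one at least $y'$, and has $f=0$. Each step changes position by at most $b$. Both paths therefore meet every block of $b$ consecutive positions in $[y,y')$.

Split $[y,y')$ into $j$ intervals of $3D$ positions. In the middle third of each, choose a block of $b$ positions. It contains a node with $f=M$ and a node with $f=0$. Connect them by joining each pair of consecutive positions between them with a shortest path.

Each of these fewer than $b$ paths has at most $c$ edges, so it stays within $D$ positions of its start. The two nodes are thus joined inside the interval by a path of at most $D$ edges. By Cauchy–Schwarz, this path carries energy at least $M^2/D$. Summing over the intervals proves (6).

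**Step 2: polynomial decay.** By (1), $\mathcal E(f)\le\mathcal E(g,f)=f(v)\le M$. Together with (6), this gives $M(y+3Dj)\le D/j$. Take $y=b$ and $j=\lfloor x/(8D)\rfloor\ge x/(16D)$. Then $y_0=b+3Dj$ satisfies

$$y_0\le x/2,\qquad M(y_0)\le16D^2/x.$$

**Step 3: exponential decay.** Let $y\ge b$ be an integer with $y+3\lambda\le x-b$. Let $\psi$ be $0$ at positions up to $y+\lambda$, be $1$ at positions from $y+2\lambda$ on, and be linear in between. Then $\psi(v)=0$.

Every edge on which $\psi$ changes has both positions in $[y,y+3\lambda)$. There are at most $3\Upsilon\lambda$ such edges, and the change is at most $b/\lambda$. Moreover, $\psi g=g$ on $[y+2\lambda,y+3\lambda)$. By (6) and (2),

$$\frac{\lambda\,M(y+3\lambda)^2}{3D^2}\le\mathcal E(\psi g)\le\frac{3\Upsilon b^2M(y)^2}{\lambda}.$$

The choice of $\lambda$ now gives $M(y+3\lambda)\le M(y)/2$. Starting from $y_0$, we may apply this $\lfloor(x-b-y_0)/(3\lambda)\rfloor\ge x/(6\lambda)-2$ times. Since $M$ is nonincreasing, the lemma follows. $\square$

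*Proof of the upper bounds in Theorem 5.2.* For $x=8D,16D,32D,\dots$, let

$$Z_x=\{p\ge x\},\qquad U_x=\{x\le p<2x\}.$$

If $\gamma$ misses $Z_x$, then $\rho(Z_x)=0$. Otherwise, its segment before the first visit to $Z_x$ satisfies the hypotheses of Lemmas A.1 and A.2. In both cases,

$$\rho(U_x)\le\rho(Z_x)\le64D^2x^{-1}2^{-x/(6\lambda)}.$$

The edges incident to $U_x$ lie within $x+2b\le2x$ positions. The degrees in $U_x$ therefore sum to at most $4\Upsilon x$, and $S(U_x)\le2x\sqrt\Upsilon$. Lemma 4.1 gives

$$\sum_x\mathbb E\,N(U_x)=O\Big(D^{2/3}\Upsilon^{1/3}\sum_xx^{1/3}2^{-x/(18\lambda)}\Big)=O\big(D^{2/3}\Upsilon^{1/3}\lambda^{1/3}\big)=O\big(\sqrt\Upsilon\,c\,b^{4/3}\big).$$

Reversing the ordering handles positions at most $-8D$. Fewer than $16D$ nodes remain, which proves the bound in terms of $b$ and $c$.

Finally, $cb^{4/3}\le D^{4/3}$. Also $\Upsilon\le b\le D$, because for each $j\le b$ the edges whose positions differ by exactly $j$ form a forest. $\square$

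*Proof of the upper bound in Theorem 5.3.* Let $B$ be a ball of radius $r\ge1$ about a node $w$. Every ordering has $\sum_{z\in B}|\sigma(z)-\sigma(w)|\ge(|B|^2-1)/4$. The expectation of this sum is at most $|B|br$. Hence $|B|\le5br$.

Put $\delta(z)=d_G(z,\{u,v\})$, so that $|\{\delta\le r\}|\le10br$. For $r=1,2,4,\dots$, let $Z_r=\{\delta\ge r\}$, and assume that it is nonempty. The function $\psi=(1-\delta/r)_+$ satisfies

$$\mathcal E(\psi)\le e_r:=10\Upsilon b/r.$$

Apply (1) with $A=\{u\}\cup Z_r$ and $f=\psi g_{\{u\}}$. By (2) and $g_{\{u\}}\le1$, we get $R(A)\ge R(u,v)-e_r$. Lemma A.1 then gives $\rho(Z_r)\le e_r$.

Next let $\chi(z)$ be the probability that a random walk from $z$ hits $Z_r$ before $v$. The sum $\sum_{z\sim v}\chi(z)$ is the effective conductance between $v$ and $Z_r$. By Dirichlet's principle it is at most $\mathcal E(\psi)$. Since $\gamma$ is distributed as the loop erasure of a walk from $u$ stopped at $v$, it meets $Z_r$ with probability at most $\chi(u)\le e_r$. Hence $\mathbb E\rho(Z_r)\le e_r^2$.

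The edges incident to $Z_r\setminus Z_{2r}$ lie in $\{\delta\le2r\}$, so $S(Z_r\setminus Z_{2r})=O(br\sqrt\Upsilon)$. By Lemma 4.1,

$$\mathbb E\,N(Z_r\setminus Z_{2r})=O\big((e_r\,br\sqrt\Upsilon)^{2/3}\big)=O(\Upsilon b^{4/3}).$$

Sum over the $O(\log n)$ values of $r$. $\square$

### A.4 TREE PATHS IN EXPANDER CHAINS

Let $\Lambda$ be the Laplacian of the path on $k$ nodes. We write $B[A]$ for a principal submatrix, and $\preceq$ for the semidefinite order.

**Lemma A.3** (Two estimates on a path).

*(i) If $a_1,\dots,a_k\ge0$ have sum $a$, then $\det(\Lambda+\operatorname{diag}(a_i))\le a\,e^{\sqrt{ka}}$.*

*(ii) If $h,\theta>0$ and $q=2h(\cosh\theta-1)$, then $(h\Lambda+q)^{-1}(1,k)\le2e^{-(k-1)\theta}/q$.*

*Proof.* (i) Put $p_1=a_1$ and $p_{i+1}=a_{i+1}+p_i/(1+p_i)$. Gaussian elimination shows that the determinant is $p_k\prod_{i<k}(1+p_i)$. Summing the recursion gives

$$p_k+\sum_{i<k}\frac{p_i^2}{1+p_i}=a.$$

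Thus $p_k\le a$. The inequality $\log(1+p)\le p/\sqrt{1+p}$ and Cauchy–Schwarz give $\sum_{i<k}\log(1+p_i)\le\sqrt{ka}$.

(ii) Let $y_i=\cosh((i-\frac12)\theta)$. The vector $(h\Lambda+q)y$ vanishes except in coordinate $k$, where it is at least $qy_k$. The required entry is therefore at most $y_1/(qy_k)\le2e^{-(k-1)\theta}/q$. $\square$

*Proof of Lemma 6.2.* Let $L$ be the Laplacian of $Q$. Let $\Pi$ be the orthogonal projection onto functions that are constant on each layer. The matrix $L$ preserves this space and acts on it as $h\Lambda$, so $L$ commutes with $\Pi$. On $\ker\Pi$ we have $L\succeq\alpha d$. All degrees are at most $5d$, so $L\preceq10d$.

To bound $R(x,y)$, split $\mathbf 1_x-\mathbf 1_y$ between these two spaces and evaluate the quadratic form of the pseudoinverse of $L$. The layer-constant part contributes at most $k/(sh)$. The other part contributes at most $2/(\alpha d)$.

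For the probability bound, put

$$\ell=\varepsilon k(sd/h)^{1/3}=\frac{\varepsilon kd}{h\theta},\qquad q=2h(\cosh\theta-1),\qquad\beta=1+\frac q{\alpha d}.$$

Since $\theta\le1$, we have $h\theta^2\le q\le2h\theta^2$. We will compare each short path with its weight for a walk killed at rate $q$.

**Step 1: a determinant formula.** Let $\eta$ be a simple path from $u$ to $v$ with node set $A$, where $|A|\le\ell$. By the matrix-tree theorem and Jacobi's complementary minor identity,

$$\mathbb P(\gamma=\eta)=\frac{\det L[V\setminus A]}{\operatorname{st}(Q)}=\lim_{\delta\downarrow0}\delta ks\,\det\big((L+\delta)^{-1}[A]\big). \tag{7}$$

**Step 2: comparison with killing.** Checking each eigenspace gives

$$(L+\delta)^{-1}\preceq\beta(L+q)^{-1}+\Pi(L+\delta)^{-1}\Pi.$$

Let $B$ and $W$ be the principal submatrices on $A$ of the two terms on the right. We have $B\succeq\beta/(10d+q)\succeq1/(10d)$. Therefore

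$$\det\big((L+\delta)^{-1}[A]\big)\le\det B\cdot\det(I+W^{1/2}B^{-1}W^{1/2})\le\det B\cdot\det(I+10dW).$$

Let $n_i$ be the number of nodes of $A$ in layer $i$, and let $F$ be the $|A|\times k$ incidence matrix between nodes and layers. Then $W=s^{-1}F(h\Lambda+\delta)^{-1}F^{\mathsf T}$ and $F^{\mathsf T}F=\operatorname{diag}(n_i)$. Sylvester's identity gives

$$\det(I+10dW)=\frac{\det\big(h\Lambda+\delta+(10d/s)\operatorname{diag}(n_i)\big)}{\det(h\Lambda+\delta)}.$$

As $\delta\downarrow0$, the denominator is asymptotic to $\delta kh^{k-1}$. Substitute into (7), and apply Lemma A.3(i) with $a_i=10dn_i/(sh)$:

$$\begin{aligned}\mathbb P(\gamma=\eta)&\le\det B\cdot sh\,\det(\Lambda+\operatorname{diag}(a_i))\\&\le10d\ell\,\beta^\ell\,e^{\sqrt{10kd\ell/(sh)}}\,\det\big((L+q)^{-1}[A]\big).\end{aligned} \tag{8}$$

**Step 3: summing over paths.** Write $A_\eta$ for the node set of $\eta$. Expanding a cofactor according to the simple path from $u$ to $v$ in each permutation gives

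$$(L+q)^{-1}(u,v)=\sum_{\eta:u\to v}\frac{\det\big((L+q)[V\setminus A_\eta]\big)}{\det(L+q)}=\sum_{\eta:u\to v}\det\big((L+q)^{-1}[A_\eta]\big).$$

This is the standard decomposition of a Green function by loop erasure (see Fomin, 2001).

The entries of $(L+q)^{-1}$ are nonnegative. Their sum in row $u$ over the last layer is $(h\Lambda+q)^{-1}(1,k)$. Summing (8) and using Lemma A.3(ii) therefore gives

$$\mathbb P(d_T(u,v)+1\le\ell)\le\frac{20e\,d\ell}{q}\exp\Big(\frac{q\ell}{\alpha d}+\sqrt{\frac{10kd\ell}{sh}}-k\theta\Big).$$

Now use $\theta^3=d^2/(h^2s)$. The prefactor is at most $20e\,\varepsilon ks\le ks$. The exponent is at most

$$\big(2\varepsilon/\alpha+\sqrt{10\varepsilon}-1\big)k\theta\le-k\theta/2.\qquad\square$$

### A.5 LOWER BOUNDS ON DISTORTION

**Lemma A.4** (Attaching paths). *Let all effective resistances in a connected graph $Q$ be at most $R$. Add paths of lengths $\ell_1,\dots,\ell_J\ge1$, each with new interior nodes and with two distinct endpoints in $Q$. With probability at least $\exp(-R\sum_j1/\ell_j)$, the UST of the new graph contains none of these paths entirely. Conditional on this event, its restriction to $Q$ is a UST of $Q$.*

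*Proof.* Add the paths one at a time. A spanning tree either contains an added path or omits exactly one of its edges. Adding path $j$ therefore multiplies the number of spanning trees by $\ell_j+R_j$, where $R_j$ is the current resistance between its endpoints. Rayleigh monotonicity gives $R_j\le R$.

Each spanning tree of $Q$ has exactly $\prod_j\ell_j$ extensions in which every added path is broken, and these are all the trees in the event. This proves uniformity, and shows that the probability is $\prod_j(1+R_j/\ell_j)^{-1}$. $\square$

Since $D_{\rm UST}\ge1$, we may assume below that $n$, $D$ or $s$, as appropriate, exceeds an absolute constant. Each application of Lemma 6.2 will have $ks\le s^3$ and $k\theta\ge s^{2/3}$. Its failure probability is then at most $1/2$ for large $s$.

*Proof of the lower bound in Theorem 5.1.* Put $N=n/3$, and choose powers of two as follows:

- $d$ is the largest with $d\le\min\{m/n,\ N^{2/5}/8\}$;
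- $h\ge1$ is the smallest with $h^3\ge4d^4/N$;
- $s$ is the largest with $s^2h\le N$.

Since $d\le N/4$, we have $h\le d$. Also $h\le\max\{1,2(4d^4/N)^{1/3}\}\le N^{1/5}$. Thus $(4d)^2h\le N$, and $s\ge4d$. Maximality of $s$ gives $s^2h>N/4$. Consequently $s^3>N/4$ and $h^4s^2\ge d^4$, so $s$ is large and $\theta\le1$.

Take $k=sh$, so that $ks\le s^3$ and $k\theta=s^{2/3}h^{1/3}d^{2/3}\ge s^{2/3}$. Let $G=Q+uv$. It has $ks\le N$ nodes. The end layers of $Q$ have degree at most $4d$, so $G$ has maximum degree at most $5d$ and at most $5dN/2\le m$ edges.

Resistances in $Q$ are at most $1+2/\alpha$. Lemmas 6.2 and A.4 give

$$\mathbb E\,d_T(u,v)=\Omega\big(sh\,(sd/h)^{1/3}\big)=\Omega\big(n^{2/3}d^{1/3}\big)=\Omega\big(\min\{(nm)^{1/3},n^{4/5}\}\big).$$

For $m=n$ we have $d=1$, so the maximum degree is five. $\square$

*Proof of the lower bound in Theorem 5.2.* Let $s$ be the largest power of two that is at most $D/24$. Let $d$ be the largest power of two that is at most $\min\{\Delta/6,s/4\}$. Then $s=\Omega(D)$, and $d=\Omega(\Delta)$ because $\Delta\le D$. Take $h=d$ and $k=2s\lceil\sqrt d\rceil$, so that $\theta=s^{-1/3}$.

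Add the edge $uv$ to $Q$. For each $i\le k/2$, also join $(i,0)$ to $(k+1-i,0)$ by a path with $s$ new interior nodes. The resulting graph has maximum degree at most $6d\le\Delta$, and hence arboricity at most $\Delta$.

Resistances in $Q$ are at most $(4+2/\alpha)/\sqrt d$. The reciprocal lengths of the added paths, including $uv$, sum to at most $3\sqrt d$. Lemmas 6.2 and A.4 give

$$\mathbb E\,d_T(u,v)=\Omega(ks^{1/3})=\Omega(\sqrt\Delta\,D^{4/3}).$$

It remains to construct the ordering. For $i\le k/2$, let block $i$ consist of layers $i$ and $k+1-i$ together with the path that joins them. Each block is connected and has $3s$ nodes. Every edge lies within one block or between consecutive blocks. Listing the blocks in order therefore gives stretch at most $6s$.

By Sekanina (1960), the nodes of any connected graph have a cyclic ordering in which consecutive nodes are at distance at most three. Use such an ordering in block $i$, starting at $(i,0)$. Its last node is within distance four of $(i+1,0)$. The contraction is thus at most four, and $D_{\rm seq}\le24s\le D$. $\square$

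*Proof of the lower bounds in Theorem 5.3.* First take $h=d$, $k=sd$ and $G=Q+uv$. This graph has $s^2d\le s^3$ nodes and maximum degree at most $5d$. Listing its layers in the order $1,k,2,k-1,\dots$ gives $\varphi\le4s$. Lemmas 6.2 and A.4 give $D_{\rm UST}=\Omega(ds^{4/3})$.

For the last assertion, fix $J\ge1$ and put $t_j=(16J)^j$. Start from an edge $uv$, and attach to each endpoint a path of length $t_{J-1}$, called a rail. For $1\le j\le J$, join the two rails at depth $t_{j-1}$ by a path of length $t_j$, called rung $j$. The graph has $\Theta(t_J)$ nodes.

The interior nodes of rung $j$ have distances from $\{u,v\}$ in $(t_{j-1},t_j]$. Hence at most four nodes lie at any given distance, and ordering by distance gives $\varphi\le7$.

Send a unit current from $u$ to $v$. All voltage differences are at most one, so rung $j$ carries current at most $1/t_j$. The voltage across $uv$ is therefore at least $1-\sum_j1/t_j\ge7/8$.

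Count $uv$ as rung $0$. Between rungs $j-1$ and $j$, each rail carries current at most $2/t_j$ over at most $t_{j-1}$ edges. The voltage between the rails changes there by at most $4t_{j-1}/t_j=1/(4J)$. Every rung thus has voltage at least $5/8$ across it.

By Kirchhoff's theorem, $\mathbb E\,d_T(u,v)$ is at least the sum of the absolute currents over all edges. Each rung contributes the voltage across it, so

$$D_{\rm UST}\ge5J/8=\Omega(\log n/\log\log n).\qquad\square$$
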